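\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\gs}{gs}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\numberwithin{equation}{section}

\title{Near-optimal error bounds for group subset selection:\\ Every design, every overlap, and misspecified models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Group subset selection fits a regression by least squares using at most $s$ of $g$ possibly overlapping groups. Thompson and Vahid bound its error by $1+O(\alpha)$ times the approximation error plus a remainder of order $\sigma^2[sp_{\max}+s\log(g/s)]/(\alpha n)$. We replace this remainder by the smallest one that any estimator with $s$ groups can achieve on the given design, up to a factor $O(\log^2(2/\alpha))$. Nothing is assumed about the design, the overlap, or the regression function. For fixed $\alpha$ and a well-conditioned design, the optimal remainder is of order $\sigma^2\log(N)/n$ for every pattern of overlap, where $N$ counts the admissible supports. We also give an explicit bound that covers shrinkage. In it, the complexity multiplying $1/\alpha$ is free of the group sizes, and it falls to $(s-m)\log(eg/s)$ if $m$ further groups may be used. A construction from expander codes shows that this is the correct worst-case order for large $g$.
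\end{abstract}

\section{Introduction}

Many regression problems come with predictors arranged in overlapping groups. In a sparse semiparametric additive model, for example, each covariate has a linear group nested inside a spline group. A model with few groups is seldom exactly correct, so a useful error bound has to describe both the cost of the structure and the cost of misspecification.

Take a response $y\in\R^n$, a design $X\in\R^{n\times p}$, and groups $\mathcal G_1,\ldots,\mathcal G_g$ that cover $\{1,\ldots,p\}$ and have sizes $p_k\leq p_{\max}$. Let $X_k$ hold the columns in $\mathcal G_k$. For latent coefficients $\nu=(\nu_1,\ldots,\nu_g)$ with $\nu_k\in\R^{p_k}$, write $X\nu:=\sum_kX_k\nu_k$ and $\gs(\nu):=\{k:\nu_k\neq0\}$, and let $\V(s):=\{\nu:|\gs(\nu)|\leq s\}$. Thompson and Vahid (2021) study the fit $\tilde f=X\tilde\nu$, where
\begin{equation}\label{eq:gss}
\tilde\nu\in\operatorname*{arg\,min}_{\nu\in\V(s)}Q(\nu),\qquad Q(\nu):=\|y-X\nu\|^2+2n\sum_k\lambda_k\|\nu_k\|.
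\end{equation}
Group subset selection is the case $\lambda_1=\cdots=\lambda_g=0$, and positive $\lambda_k$ add shrinkage. Suppose $y\sim\mathcal N(f^0,\sigma^2I)$ and put $A:=\min_{\nu\in\V(s)}\|f^0-X\nu\|$. Their Theorem~3 says that, for $\alpha\in(0,1)$, group subset selection satisfies
\begin{equation}\label{eq:tv}
\frac1n\|f^0-\tilde f\|^2\leq\frac{1+\alpha}{1-\alpha}\frac{A^2}{n}+\frac{C\sigma^2}{\alpha(1-\alpha)n}\left[sp_{\max}+s\log\frac gs+\log\frac1\delta\right]
\end{equation}
with probability at least $1-\delta$. Their Theorem~5 extends this to shrinkage. The remainder in \eqref{eq:tv} ignores the design and the overlap, and all of it is inflated by $1/\alpha$.

Our main result, Theorem~\ref{thm:main}, addresses the three losses together. Let $\rho(\alpha)$ be the smallest remainder with which any estimator using $s$ groups attains leading constant $1+\alpha$ on the design at hand. Group subset selection attains $\rho(\alpha)$ up to a factor $O(\log^2(2/\alpha))$, and the resulting bound implies \eqref{eq:tv}. Three further theorems make the answer explicit. Theorem~\ref{thm:explicit} splits the remainder into an estimation term and a misspecification term, allowing shrinkage and additional groups. Theorem~\ref{thm:overlap} determines the first term for every pattern of overlap. Theorem~\ref{thm:lower} shows that the second is optimal in the worst case.

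Hazimeh, Mazumder, and Radchenko (2023) prove a bound like \eqref{eq:tv} for disjoint groups, a setting for which Lounici et al.\ (2011) give lower bounds. Upper bounds that count or encode supports are well known (Birg\'e and Massart, 2001; Huang, Zhang, and Metaxas, 2011; Zhang, Liu, and Yang, 2026). So is the link between local entropy and minimax risk in correctly specified models (Le Cam, 1973; Birg\'e, 1983; Neykov, 2023). These results do not identify the dependence on $\alpha$ for a given design, and least squares can be far from minimax even over a convex set (Chatterjee, 2014). Leading constant one is attainable by aggregation (Rigollet and Tsybakov, 2012; Bellec, 2018), but the aggregates do not keep to $s$ groups. We know of no earlier result that compares subset selection with every equally sparse estimator on an arbitrary design under misspecification.

\subsection{Organization}

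Section~\ref{sec:upper} states the error bounds and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:end} lists what remains open. The proofs are in the appendices.

\section{Error bounds}\label{sec:upper}

This section gives two bounds. The first is in terms of the best achievable remainder, and the second is in terms of explicit complexities.

\subsection{Setup}

Throughout, $y=f^0+\eps$ with $f^0\in\R^n$ arbitrary and $\eps\sim\mathcal N(0,\sigma^2I)$. The design $X\neq0$ is fixed and $1\leq s\leq g$. Minimizers are global, with ties broken measurably. The letters $c$ and $C$ denote positive numerical constants that may change from line to line.

The set of fits $\K:=\{X\nu:\nu\in\V(s)\}$ is a finite union of subspaces, and $A=\dist(f^0,\K)$. Our benchmark is the following quantity.

\begin{definition}
For $\alpha\in(0,1]$, the optimal remainder is
\[
\rho(\alpha):=\inf_{\bar f}\,\sup_{f^0\in\R^n}\frac1n\left\{\E\|f^0-\bar f\|^2-(1+\alpha)\dist(f^0,\K)^2\right\},
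\]
where the infimum is over all estimators with values in $\K$.
\end{definition}

The competing estimators may depend on $\sigma$ and $\alpha$. We also need a notion of dimension. Call a set $u$-separated if its points are at mutual distance at least $u$.

\begin{definition}
For $T\subseteq\R^n$, let $h(T,u)$ be the logarithm of the largest size of a $u$-separated subset of $T$ contained in a closed ball of radius $4u$. The metric dimension of the model is $D:=h(\K,1)$.
\end{definition}

Since $\K$ is invariant under scaling, $h(\K,u)=D$ for all $u>0$. Since $\K$ contains a line, $D\geq\log9>2$. Theorem~\ref{thm:overlap} shows that $D\leq5[sp_{\max}+s\log(eg/s)]$.

\subsection{Bound for group subset selection}

\begin{theorem}\label{thm:main}
Let $\tilde f$ be the estimator \eqref{eq:gss} without shrinkage, let $\alpha,\delta\in(0,1]$, and put $\ell_\alpha:=\log\{2+\sigma^2D/(\alpha n\rho(\alpha))\}$. For every design, group structure, and $f^0$,
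\begin{equation}\label{eq:main}
\frac1n\|f^0-\tilde f\|^2\leq(1+\alpha)\frac{A^2}{n}+C\rho(\alpha)\ell_\alpha^2+C\min\left\{\rho(\alpha),\frac{\sigma^2}{\alpha n}\right\}\log\frac1\delta
\end{equation}
with probability at least $1-\delta$. Here
\begin{equation}\label{eq:ell}
\ell_\alpha\leq C\log\frac2\alpha\qquad\text{and}\qquad\rho(\alpha)\ell_\alpha^2\leq\frac{C\sigma^2D}{\alpha n}.
\end{equation}
Moreover,
\begin{equation}\label{eq:nolog}
\frac1n\E\|f^0-\tilde f\|^2\leq(1+4\alpha)\frac{A^2}{n}+4\rho(\alpha)+\frac{6\alpha\sigma^2\rank(X)}{n}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Its key step shows that a design with many well-separated, nearly optimal fits defeats every estimator with $s$ groups. Hence $\rho(\alpha)$ controls the entropy of the nearly optimal fits, and that entropy controls least squares.

By the second inequality in \eqref{eq:ell}, the theorem implies \eqref{eq:tv}. By the first, integrating over $\delta$ gives a remainder $C\rho(\alpha)\log^2(2/\alpha)$ in expectation, whereas no estimator with $s$ groups goes below $\rho(\alpha)$. The gap is a constant for fixed $\alpha$. Because $\rho(\alpha)\geq c\sigma^2D/n$, inequality \eqref{eq:nolog} also removes the logarithm when $\alpha\leq D/\rank(X)$, at the cost of replacing $\alpha$ by $4\alpha$ in the leading constant.

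The optimal remainder can be much smaller than $\sigma^2D/(\alpha n)$, even on the simplest design.

\begin{proposition}\label{prop:orth}
If the groups are distinct singletons and the columns of $X$ are orthonormal, then $\rho(\alpha)\leq C\sigma^2[s\log(eg/s)+s/\alpha]/n$.
\end{proposition}

The proof is in Appendix~\ref{app:orth}. On this design $D$ is of order $s\log(eg/s)$. Bounds that multiply a support count or a metric dimension by $1/\alpha$ are therefore too large by a factor $\log(eg/s)$ when $\alpha$ is small.

\subsection{Bound with shrinkage and additional groups}

We next allow shrinkage and $m\in\{0,\ldots,s\}$ additional groups. Choose a set $\tilde S\supseteq\gs(\tilde\nu)$ of exactly $s$ groups, and define
\begin{equation}\label{eq:second}
\nu'\in\operatorname*{arg\,min}_{\nu\in\V(s),\ |\gs(\nu)\setminus\tilde S|\leq m}\left\{Q(\nu)-\frac14\|X\nu-\tilde f\|^2\right\},\qquad\hat\nu:=\frac{\tilde\nu+\nu'}2,\qquad\hat f:=X\hat\nu.
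\end{equation}
The quadratic part of this objective is $\frac34\|y+(y-\tilde f)/3-X\nu\|^2$ plus a constant. The second step is thus another subset problem, with the residual slightly amplified. The final fit uses at most $s+m$ groups. For $m=0$ we have $\hat f=\tilde f$, since $Q(\nu)-Q(\tilde\nu)\geq\|X\nu-\tilde f\|^2$ whenever $\gs(\nu)\subseteq\tilde S$.

Let $M$ be the largest number of $s$-subsets of $\{1,\ldots,g\}$ such that any two of them satisfy $|S\setminus S'|>m$. No set of $s-m$ indices lies in two of these subsets, so
\begin{equation}\label{eq:M}
\log M\leq\log\left\{\binom g{s-m}\Big/\binom s{s-m}\right\}\leq(s-m)\log\frac{eg}s.
\end{equation}
With shrinkage we use the eigenvalue condition of Thompson and Vahid, in the following form. It is not needed without shrinkage.

\begin{assumption}\label{as:eig}
There is a $\phi>0$ such that $\|X\nu\|\geq\sqrt n\,\phi\sum_k\|\nu_k\|$ for all $\nu\in\V(2s)$.
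\end{assumption}

\begin{theorem}\label{thm:explicit}
Set $\Lambda:=0$ if all $\lambda_k$ are zero. Otherwise let Assumption~\ref{as:eig} hold and set $\Lambda:=\max_k\lambda_k^2/\phi^2$. Let $\delta\in(0,1]$, $x:=\log(e/\delta)$, and $H:=\min(D,\log M)$. With probability at least $1-\delta$,
\[
\frac1n\|f^0-\hat f\|^2\leq\frac{A^2}n+C\left[\frac{\sigma^2(D+x)}n+\Lambda\right]+1(m<s)\,\frac{CA}{\sqrt n}\left[\frac{\sigma^2(H+x)}n+\Lambda\right]^{1/2}.
\]
\end{theorem}

Appendix~\ref{app:explicit} contains the proof. The last term is at most $\alpha A^2/n+C\alpha^{-1}[\sigma^2(H+x)/n+\Lambda]$. The case $m=0$ therefore sharpens both Theorems~3 and~5 of Thompson and Vahid for their own estimators. In an additive model, the number of spline terms no longer multiplies $1/\alpha$.

Both endpoints have precedents. For $m=0$ without shrinkage, Bellec (2018, Proposition~3.1) obtains a similar separation of dimension from selection cost for Mallows' $C_p$. For $m=s$, our estimator is a variant of the star estimator of Audibert (2007); see Liang, Rakhlin, and Sridharan (2015) and Kanade, Rebeschini, and Va\v skevi\v cius (2022). Price and Woodruff (2011) find a related benefit from doubling the output sparsity in sparse recovery. What is new here is the packing number $M$, which governs the budgets in between.

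\section{Lower bounds}\label{sec:lower}

This section examines the two terms of Theorem~\ref{thm:explicit} in turn, without shrinkage.

\subsection{Overlapping groups}

Let $N$ be the number of subsets of $\{1,\ldots,p\}$ contained in a union of $s$ groups. Say that $X$ is $\kappa$-conditioned if there is an $a>0$ with $a\|\beta\|\leq\|X\beta\|\leq\kappa a\|\beta\|$ for all $\beta\in\R^p$ supported in a union of at most $2s$ groups. This condition concerns the ordinary coefficients rather than the latent ones, so it does not restrict overlap.

\begin{theorem}\label{thm:overlap}
For every design and group structure,
\[
\frac{c\sigma^2D}n\leq\inf_{\bar f}\sup_{f^0\in\K}\frac1n\E\|f^0-\bar f\|^2\leq\frac{C\sigma^2D}n,\qquad D\leq5\log N\leq5\left[sp_{\max}+s\log\frac{eg}s\right],
\]
where the infimum is over all estimators. If $X$ is $\kappa$-conditioned, then also
\[
D\geq\frac{\log N}{10(3+\log\kappa)}.
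\]
\end{theorem}

The proof is in Appendix~\ref{app:overlap}. The first display follows from classical entropy arguments and scale invariance. The second says that counting supports gives the exact order for every pattern of overlap, even if most supports are nearly identical.

For example, let each group consist of $q$ shared predictors and one of its own. Then $\log N$ is of order $q+s\log(eg/s)$, while \eqref{eq:tv} charges $sq$. On correlated designs, $D$ can be smaller again. If $s=1$ and each group holds an intercept and one step function, then $\K$ consists of the vectors with at most one jump. Their minimax risk is of order $\sigma^2\log\log(n)/n$ (Gao, Han, and Zhang, 2020), so $D\asymp\log\log n$ although $\log N\asymp\log n$.

\subsection{Misspecification}

\begin{theorem}\label{thm:lower}
There is a numerical constant $C_0$ with the following property. Let $0\leq m<s$, $A_0\geq0$, $n\geq5s\log(eg/s)$, and
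\begin{equation}\label{eq:growth}
g\geq2s\left(\frac s{s-m}\right)^{C_0}.
\end{equation}
Then there is a design with $g$ singleton groups on which every estimator $\bar\beta$ with at most $s+m$ nonzero coefficients satisfies
\[
\sup_{f^0:\,\dist(f^0,\K)\leq A_0}\frac1n\E\|f^0-X\bar\beta\|^2\geq\frac{A_0^2}n+\frac{c\sigma A_0}n\sqrt{(s-m)\log\frac{eg}s}.
\]
If \eqref{eq:growth} is weakened to $g\geq2s$, the bound holds without the factor $s-m$.
\end{theorem}

Appendix~\ref{app:lower} gives the proof. The bound matches Theorem~\ref{thm:explicit} and \eqref{eq:M} jointly in $s$, $m$, $g$, $\sigma$, and $A_0$. At $m=0$, condition \eqref{eq:growth} is just $g\geq2s$, and the theorem shows that the factor $1/\alpha$ in \eqref{eq:tv} cannot be removed from the selection term in the worst case.

Some growth condition is necessary for $m>0$. If $g(s-m-1)\leq s^2/2$, then Johnson's double count $Ms^2/g\leq s+(M-1)(s-m-1)$ gives $M\leq2g/s$. In that range it is the last sentence of the theorem that matches the upper bound.

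\section{Concluding remarks}\label{sec:end}

On every design, group subset selection nearly attains the best oracle inequality available to an estimator with $s$ groups. We do not know whether the factor $\ell_\alpha^2$ is needed for intermediate $\alpha$. The exponent $C_0$ in our proof is very large, and its best value is open. Like \eqref{eq:tv}, our upper bounds concern global minimizers and make no claim about the output of local search.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Alon, N., Bruck, J., Naor, J., Naor, M., and Roth, R. (1992). Construction of asymptotically good low-rate error-correcting codes through pseudo-random graphs. \emph{IEEE Trans. Inform. Theory} 38.

Audibert, J.-Y. (2007). Progressive mixture rules are deviation suboptimal. \emph{NeurIPS} 20.

Barvinok, A. and Samorodnitsky, A. (2007). Random weighting, asymptotic counting, and inverse isoperimetry. \emph{Israel J. Math.} 158.

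Bellec, P. C. (2018). Optimal bounds for aggregation of affine estimators. \emph{Ann. Statist.} 46.

Birg\'e, L. (1983). Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. \emph{Z. Wahrsch. Verw. Gebiete} 65.

Birg\'e, L. and Massart, P. (2001). Gaussian model selection. \emph{J. Eur. Math. Soc.} 3.

Chatterjee, S. (2014). A new perspective on least squares under convex constraint. \emph{Ann. Statist.} 42.

Gao, C., Han, F., and Zhang, C.-H. (2020). On estimation of isotonic piecewise constant signals. \emph{Ann. Statist.} 48.

Hazimeh, H., Mazumder, R., and Radchenko, P. (2023). Grouped variable selection with discrete optimization: Computational and statistical perspectives. \emph{Ann. Statist.} 51.

Huang, J., Zhang, T., and Metaxas, D. (2011). Learning with structured sparsity. \emph{JMLR} 12.

Kanade, V., Rebeschini, P., and Va\v skevi\v cius, T. (2022). Exponential tail local Rademacher complexity risk bounds without the Bernstein condition. arXiv:2202.11461.

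Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. \emph{Ann. Statist.} 1.

Liang, T., Rakhlin, A., and Sridharan, K. (2015). Learning with square loss: Localization through offset Rademacher complexity. \emph{COLT}.

Lounici, K., Pontil, M., van de Geer, S., and Tsybakov, A. B. (2011). Oracle inequalities and optimal inference under group sparsity. \emph{Ann. Statist.} 39.

Neykov, M. (2023). On the minimax rate of the Gaussian sequence model under bounded convex constraints. \emph{IEEE Trans. Inform. Theory} 69.

Price, E. and Woodruff, D. P. (2011). $(1+\epsilon)$-approximate sparse recovery. arXiv:1110.4414.

Rigollet, P. and Tsybakov, A. B. (2012). Sparse estimation by exponential weighting. \emph{Statist. Sci.} 27.

Sipser, M. and Spielman, D. (1996). Expander codes. \emph{IEEE Trans. Inform. Theory} 42.

Thompson, R. and Vahid, F. (2021). Group selection and shrinkage: Structured sparsity for semiparametric additive models. arXiv:2105.12081.

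Zhang, Y., Liu, W., and Yang, Y. (2026). A unified descriptive-complexity framework for model selection under correlated designs. arXiv:2608.26618.
\par}

\appendix

\section{Error bounds}

We use Gaussian concentration in the following form. If $T$ lies within distance $u$ of $f^\circ$, then $\sup_{f\in T}\ip\eps{f-f^\circ}$ exceeds its mean by more than $\sigma u\sqrt{2x}$ with probability at most $e^{-x}$. We write $f^\star$ for a fixed point of $\K$ nearest to $f^0$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Three lemmas come first. The first two are standard chaining and testing bounds.

\begin{lemma}\label{lem:chain}
Let $T\subseteq\R^n$ lie within distance $u_0$ of $f^\circ\in T$. Put $u_j=4^{-j}u_0$ and $h_j=h(T,u_j)$. Then $T$ is covered by $\exp(h_1+\cdots+h_j)$ balls of radius $u_j$, and
\[
\E\sup_{f\in T}\ip\eps{f-f^\circ}\leq8\sigma\sum_{j\geq1}u_j\sqrt{h_j}.
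\]
If $T\subseteq\K$, the right side is at most $3\sigma u_0\sqrt D$.
\end{lemma}

\begin{proof}
Start from $T_0=\{f^\circ\}$. For each point of $T_{j-1}$, take a maximal $u_j$-separated subset of the part of $T$ within distance $u_{j-1}$ of it. Let $T_j$ be the union of these subsets. By induction, $T_j$ is a $u_j$-net of $T$ with at most $\exp(h_1+\cdots+h_j)$ points, each within $4u_j$ of a parent in $T_{j-1}$. Summing the expected maxima of the parent-to-child increments bounds the expected supremum by
\[
\sum_{j\geq1}4\sigma u_j\sqrt{2(h_1+\cdots+h_j)}\leq4\sqrt2\,\sigma\sum_{i\geq1}\sqrt{h_i}\sum_{j\geq i}u_j\leq8\sigma\sum_{i\geq1}u_i\sqrt{h_i}.
\]
The last claim follows from $h_j\leq D$.
\end{proof}

\begin{lemma}\label{lem:test}
Let $\theta_1,\ldots,\theta_J$, with $J\geq2$, be $u$-separated and lie in a ball of radius $4u$, where $u^2\leq\sigma^2\log(J)/128$. If $i$ is uniform and $y\sim\mathcal N(\theta_i,\sigma^2I)$, then every estimator has $\E\|\theta_i-\hat\theta\|^2\geq u^2/16$.
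\end{lemma}

\begin{proof}
An estimate at distance less than $u/2$ from $\theta_i$ identifies $i$, so it is enough to show that every test errs with probability at least $1/4$. The mutual information is at most $(4u)^2/(2\sigma^2)\leq\log(J)/16$. For $J\geq3$, Fano's inequality gives error at least $1-1/16-\log2/\log3>1/4$. For $J=2$, the means are at most $8u<\sigma$ apart, so the error is at least $\Phi(-1/2)>1/4$.
\end{proof}

Put $R:=n\rho(\alpha)$. Lemma~\ref{lem:test}, applied to $e^D$ points of $\K$ with $u^2=\sigma^2D/128$, gives
\begin{equation}\label{eq:RD}
R\geq\inf_{\bar f}\sup_{f^0\in\K}\E\|f^0-\bar f\|^2\geq2^{-11}\sigma^2D.
\end{equation}
In the other direction, $R\leq C\sigma^2D/\alpha$. This follows by integrating Theorem~\ref{thm:explicit} over $\delta$ with $m=0$; the proof of that theorem uses only Lemma~\ref{lem:chain} from this subsection. These two bounds and the inequality $\log^2(2+z)\leq C(1+z)$ prove \eqref{eq:ell}.

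The third lemma is the key step. It bounds the entropy of the nearly optimal fits
\[
T(r):=\{f\in\K:\|f^0-f\|^2\leq A^2+r\}.
\]

\begin{lemma}\label{lem:key}
If $r>0$ and $r\geq\alpha A^2$, then $\sigma^2u^2\,h(T(r),u)\leq2^{19}Rr$ for every $u>0$.
\end{lemma}

\begin{proof}
If $u^2\leq64r$, use $h(T(r),u)\leq D$ and \eqref{eq:RD}. Otherwise, let $f_1,\ldots,f_J\in T(r)$ be $u$-separated and lie in a ball of radius $4u$. We may assume $J\geq2$. Set $\omega=64r/u^2\in(0,1)$, define $b>0$ by $(b\omega u)^2=\sigma^2\log(J)/128$, and consider the means
\[
\theta_i=b\{(1-\omega)f^0+\omega f_i\},\qquad i=1,\ldots,J.
\]
For every $f\in\K$,
\begin{align*}
\|\theta_i/b-f\|^2-\|\theta_i/b-f_i\|^2&=(1-\omega)\left(\|f^0-f\|^2-\|f^0-f_i\|^2\right)+\omega\|f_i-f\|^2\\
&\geq\omega\|f_i-f\|^2-r.
\end{align*}
Also $\alpha\|\theta_i/b-f_i\|^2\leq\alpha(A^2+r)\leq2r$. Let $\bar f$ be any estimator with values in $\K$. Both $bf_i$ and $\bar f/b$ belong to $\K$, so
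\[
\|\theta_i-\bar f\|^2-(1+\alpha)\dist(\theta_i,\K)^2\geq b^2\left(\omega\|f_i-\bar f/b\|^2-3r\right).
\]
The $\theta_i$ satisfy the hypotheses of Lemma~\ref{lem:test} with separation $b\omega u$. Applying it to $\hat\theta=b(1-\omega)f^0+\omega\bar f$ gives $\E\|f_i-\bar f/b\|^2\geq u^2/16$ for uniform $i$. Since $\bar f$ was arbitrary,
\[
R\geq b^2\left(\frac{\omega u^2}{16}-3r\right)=b^2r=\frac{\sigma^2u^2\log J}{2^{19}r}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of \eqref{eq:main}]
Take $r$ as in Lemma~\ref{lem:key}. The set $T(r)$ lies within distance $u_0:=2\sqrt{2r/\alpha}\geq2\sqrt{A^2+r}$ of $f^\star$. Lemmas~\ref{lem:chain} and~\ref{lem:key} give
\[
\E\sup_{f\in T(r)}\ip\eps{f-f^\star}\leq C\sqrt r\sum_{j\geq1}\min\left\{4^{-j}\sigma\sqrt{D/\alpha},\ \sqrt R\right\}\leq C\ell_\alpha\sqrt{Rr}.
\]
Lemma~\ref{lem:key}, applied to the pair $\{f,f^\star\}$ with $u=\|f-f^\star\|$, shows that $\sigma\|f-f^\star\|\leq C\sqrt{Rr}$ on $T(r)$. Together with the radius $u_0$, this gives $\sigma\|f-f^\star\|\leq C\sqrt{R'r}$, where $R':=\min(R,\sigma^2/\alpha)$.

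Let $x=\log(1/\delta)$ and $B=R\ell_\alpha^2+R'x$. Put $r_j=2^j(\alpha A^2+C_1B)$ for $j\geq0$, with $C_1$ to be chosen. Apply Gaussian concentration at level $x+j$ for each $j\geq1$. Since $R'\leq CB$, with probability at least $1-\delta$,
\[
\sup_{f\in T(r_j)}\ip\eps{f-f^\star}\leq C\sqrt{jBr_j}\qquad\text{for all }j\geq1,
\]
where $C$ does not depend on $C_1$. Optimality of $\tilde f$ gives
\begin{equation}\label{eq:basic}
\|f^0-\tilde f\|^2-A^2\leq2\ip\eps{\tilde f-f^\star}.
\end{equation}
If the left side lay in $(r_{j-1},r_j]$ for some $j\geq1$, we would have $r_j/2\leq2C\sqrt{jBr_j}$, and hence $2^jC_1\leq16C^2j$. This is impossible for $C_1=16C^2$. The left side is therefore at most $r_0$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:nolog}]
Let $\Pi$ be the projection onto the column space of $X$, let $Z\sim\mathcal N(0,\Pi)$, and define
\[
\Psi(\tau):=\E\max_{f\in\K}\left\{2\tau\ip Zf-\|f^0-f\|^2\right\}.
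\]
Choose $\tau^2=\sigma^2(1+\sqrt5)/2$, so that $\tau^4/(\tau^2+\sigma^2)=\sigma^2$. If $\sigma Z=\Pi\eps$, the maximum defining $\Psi(\sigma)$ is attained at $\tilde f$. Using $\tilde f$ as a candidate in $\Psi(\tau)$ and then applying \eqref{eq:basic}, we get
\[
\Psi(\tau)-\Psi(\sigma)\geq(\tau/\sigma-1)\,2\E\ip\eps{\tilde f}\geq(\tau/\sigma-1)\left(\E\|f^0-\tilde f\|^2-A^2\right).
\]
Now consider a second experiment with mean $\theta=f^0+\tau Z$ and data $y=\theta+\eps$, where $Z$ and $\eps$ are independent. The vector $\E[\tau Z\mid y]$ has the law of $\sigma Z$. For any square-integrable estimator $\bar f(y)\in\K$, conditioning on $y$ gives
\[
\E\left\{\|\theta-\bar f\|^2-\dist(\theta,\K)^2\right\}=\Psi(\tau)-\E\left\{2\tau\ip Z{\bar f}-\|f^0-\bar f\|^2\right\}\geq\Psi(\tau)-\Psi(\sigma).
\]
By the definition of $R$, the infimum of the left side over $\bar f$ is at most
\[
R+\alpha\E\dist(\theta,\K)^2\leq R+\alpha\{A^2+\tau^2\rank(X)\}.
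\]
The claim follows because $(\tau/\sigma-1)^{-1}<3.7$ and $3.7\tau^2<6\sigma^2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:orth}}\label{app:orth}

\begin{proof}
Let $\theta_k=|X_k^\top f^0|$ and $\xi_k=|X_k^\top\eps|$. Let $S^\star$ index the $s$ largest $\theta_k$, and let $\tilde S$ index the $s$ largest $|X_k^\top y|$. Pair each $k\in S^\star\setminus\tilde S$ with a different $k'\in\tilde S\setminus S^\star$. Then $\theta_k\leq\theta_{k'}+\xi_k+\xi_{k'}$ and $\sum_{k\notin S^\star}\theta_k^2\leq A^2$. By the Cauchy--Schwarz inequality,
\begin{align*}
\|f^0-\tilde f\|^2-A^2&=\|\xi_{\tilde S}\|^2+\sum_{(k,k')}(\theta_k^2-\theta_{k'}^2)\\
&\leq5\max_{|S|=s}\|\xi_S\|^2+2A\|\xi_{S^\star}\|+2\sqrt s\Big(\sum_{k\notin S^\star}\theta_k^2\xi_k^2\Big)^{1/2}.
\end{align*}
A chi-squared tail bound and a union bound show that the first term has mean at most $C\sigma^2s\log(eg/s)$. The other two have total mean at most $4\sigma A\sqrt s\leq\alpha A^2+4\sigma^2s/\alpha$.
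\end{proof}

\subsection{Proof of Theorem~\ref{thm:explicit}}\label{app:explicit}

We first record a uniform bound on the noise.

\begin{lemma}\label{lem:offset}
Fix $f^\circ\in\K$, $\eta>0$, and $x\geq0$. With probability at least $1-e^{-x}$,
\[
\ip\eps{f-f^\circ}\leq\eta\|f-f^\circ\|^2+C\sigma^2(D+x)/\eta\qquad\text{for all }f\in\K.
\]
\end{lemma}

\begin{proof}
Let $u=\sigma\sqrt{D+x}/\eta$. By Lemma~\ref{lem:chain} and concentration at level $x+j+1$, with the stated probability the following holds for every $j\geq0$. The supremum of the left side over $f\in\K$ with $\|f-f^\circ\|\leq2^ju$ is at most
\[
\sigma2^ju\left\{3\sqrt D+\sqrt{2(x+j+1)}\right\}\leq5\eta u^22^j\sqrt{j+1}.
\]
Given $f$, take the smallest such $j$. If $j\geq1$, then $\|f-f^\circ\|^2\geq4^{j-1}u^2$. It remains to note that $5\cdot2^j\sqrt{j+1}-4^{j-1}$ is bounded above.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
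Write $f^\star=X\nu^\star$ with $\nu^\star\in\V(s)$. Let $f'=X\nu'$ and $\zeta=\sqrt{n\Lambda}$. Put $G(\nu)=Q(\nu)-Q(\tilde\nu)$, which is nonnegative on $\V(s)$, and set
\[
v=\|f'-\tilde f\|,\qquad w=\|\tilde f-f^\star\|,\qquad\Gamma=v^2/4-G(\nu'),\qquad L=\|f^0-\hat f\|^2-A^2.
\]

\emph{Deterministic inequalities.} Optimality of $\nu'$ gives
\begin{equation}\label{eq:feas}
\|X\nu-\tilde f\|^2\leq4\Gamma+4G(\nu)\qquad\text{for every }\nu\text{ feasible in \eqref{eq:second}}.
\end{equation}
In particular, $\Gamma\geq0$. The parallelogram identity and convexity of the penalty give
\[
Q(\hat\nu)\leq Q(\tilde\nu)+G(\nu')/2-v^2/4=Q(\tilde\nu)-v^2/8-\Gamma/2.
\]
The penalty at $\nu^\star$ exceeds that at $\hat\nu$ by at most $\zeta(2w+v)$. This is trivial without shrinkage. Otherwise it follows from Assumption~\ref{as:eig} applied to $\nu^\star-\tilde\nu$ and $\tilde\nu-\hat\nu$, which both lie in $\V(2s)$. Expanding $Q(\hat\nu)-Q(\nu^\star)$ now yields
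\begin{equation}\label{eq:master}
L\leq-\frac{v^2}8-\frac\Gamma2-G(\nu^\star)+\Xi+\zeta(2w+v),\qquad\Xi:=\ip\eps{\tilde f-f^\star}+\ip\eps{f'-f^\star}.
\end{equation}
For any fixed $\eta>0$, Lemma~\ref{lem:offset} at $f^\star$ shows that, with probability at least $1-\delta$,
\begin{equation}\label{eq:crude}
\Xi\leq\eta(3w^2+2v^2)+C\sigma^2(D+x)/\eta.
\end{equation}

\emph{The case $m=s$.} Here $\nu^\star$ is feasible in \eqref{eq:second}, so \eqref{eq:feas} gives $\Gamma/2+G(\nu^\star)\geq w^2/8$. With $\eta=1/64$ in \eqref{eq:crude},
\[
L\leq-(v^2+w^2)/16+\zeta(2w+v)+C\sigma^2(D+x)\leq C\{\zeta^2+\sigma^2(D+x)\}.
\]

\emph{The case $m<s$.} Fix $\eta\in(0,1/100]$. We claim that, with probability at least $1-\delta$,
\begin{equation}\label{eq:claim}
\Xi\leq\Gamma/2+v^2/16+3\eta w^2+C\sigma^2\{D+x+(H+x)/\eta\}.
\end{equation}
If $H=D$, this follows from \eqref{eq:crude}. Suppose then that $H=\log M<D$.

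Let $Q_0$ be $Q$ with $y$ replaced by $f^0$. For each set $S$ of $s$ groups, let $\nu_S$ minimize $Q_0$ subject to $\gs(\nu)\subseteq S$, and put $f_S=X\nu_S$. Scan the sets in nondecreasing order of $Q_0(\nu_S)$, keeping $S$ if $|S'\setminus S|>m$ for every $S'$ kept earlier. The kept family is deterministic and has at most $M$ members. By Lemma~\ref{lem:offset} and the Gaussian tail bound, both at level $x+H$, there is an event of probability at least $1-2e^{-x}\geq1-\delta$ on which
\[
\ip\eps{f-f_S}\leq\frac{\|f-f_S\|^2}{100}+B,\qquad\ip\eps{f_S-f^\star}\leq\sigma\sqrt{2(H+x)}\,\|f_S-f^\star\|
\]
for all kept $S$ and all $f\in\K$, where $B=C\sigma^2(D+x)$.

By construction, some kept $S$ has $|S\setminus\tilde S|\leq m$ and $Q_0(\nu_S)\leq Q_0(\nu_{\tilde S})\leq Q_0(\tilde\nu)$. Thus $\nu_S$ is feasible in \eqref{eq:second} and $G(\nu_S)\leq2\ip\eps{\tilde f-f_S}$. With $u=\|\tilde f-f_S\|$, inequality \eqref{eq:feas} gives $u^2\leq4\Gamma+8u^2/100+8B$, so $u^2\leq5\Gamma+9B$. Furthermore,
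\begin{align*}
\Xi&=\ip\eps{\tilde f-f_S}+\ip\eps{f'-f_S}+2\ip\eps{f_S-f^\star}\\
&\leq(3u^2+2v^2)/100+2B+2\sigma\sqrt{2(H+x)}\,(u+w)\\
&\leq(4u^2+2v^2)/100+\eta w^2+2B+4\sigma^2(H+x)/\eta.
\end{align*}
Substituting the bound on $u^2$ proves \eqref{eq:claim}.

Insert \eqref{eq:claim} into \eqref{eq:master}, and use $2\zeta w\leq\eta w^2+\zeta^2/\eta$ and $\zeta v\leq v^2/32+8\zeta^2$. With $z^2=\sigma^2(H+x)+\zeta^2$, we obtain
\[
L\leq-v^2/32+4\eta w^2+C\sigma^2(D+x)+Cz^2/\eta.
\]
Since $w\leq v/2+\|\hat f-f^0\|+A$, we have $4\eta w^2\leq3\eta v^2+12\eta L+24\eta A^2$. As $3\eta\leq1/32$,
\[
(1-12\eta)L\leq24\eta A^2+C\sigma^2(D+x)+Cz^2/\eta.
\]
The deterministic choice $\eta=\min(1/100,z/A)$ gives $L\leq C\{zA+z^2+\sigma^2(D+x)\}$, as required.
\end{proof}

\section{Lower bounds}

\subsection{Proof of Theorem~\ref{thm:overlap}}\label{app:overlap}

We use a counting inequality that Barvinok and Samorodnitsky (2007) prove for logistic weights. The version below has exponential weights.

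\begin{lemma}\label{lem:count}
Let $\mathcal F$ be a nonempty family of subsets of $\{1,\ldots,p\}$, and let $\xi_1,\ldots,\xi_p$ be independent standard exponential variables. Then $\E\max_{U\in\mathcal F}\sum_{j\in U}\xi_j\geq\log|\mathcal F|$.
\end{lemma}

\begin{proof}
For real $a$ and $b$, the value of $\E\max(a,b+\xi_p)$ is $a+e^{b-a}$ if $a\geq b$ and $b+1$ otherwise. In both cases it is at least $\log(e^a+e^b)$. Now use induction on $p$, the case $p=0$ being trivial. Split $\mathcal F$ into the sets $\mathcal F_0$ that omit $p$ and the sets $\mathcal F_1$ that contain it. If either part is empty, the inductive hypothesis suffices. Otherwise, Jensen's inequality conditional on $\xi_p$ bounds the expectation below by $\E\max(\log|\mathcal F_0|,\log|\mathcal F_1|+\xi_p)\geq\log|\mathcal F|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:overlap}]
The risk bounds are \eqref{eq:RD} and Theorem~\ref{thm:explicit} with $A=0$, integrated over $\delta$.

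Let $\mathcal F$ be the family of the $N$ admissible supports, and let $d$ be the largest size of a member. Then $2^d\leq N\leq\binom gs2^{sp_{\max}}$. The set $\K$ is a union of at most $N$ subspaces of dimension at most $d$. By a volume argument, each of them contains at most $9^d$ points of a $1$-separated set in a ball of radius $4$. Hence $D\leq\log N+d\log9\leq5\log N$.

For the reverse bound, let $\K_0\subseteq\R^p$ be the set of vectors with support in $\mathcal F$, and let $D_0=h(\K_0,1)>2$. For $Z\sim\mathcal N(0,I_p)$, put
\[
W=\max_{U\in\mathcal F}\|Z_U\|=\sup_{\beta\in\K_0,\ \|\beta\|\leq1}\ip Z\beta.
\]
Lemma~\ref{lem:chain} gives $\E W\leq3\sqrt{D_0}$. Since $W$ is $1$-Lipschitz in $Z$, the Gaussian Poincar\'e inequality bounds its variance by one. If $Z'$ is an independent copy of $Z$, the variables $(Z_j^2+Z_j'^2)/2$ are standard exponential. Lemma~\ref{lem:count} therefore yields
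\[
\log N\leq\E W^2\leq9D_0+1\leq10D_0.
\]
Finally, suppose $X$ is $\kappa$-conditioned. It maps a configuration attaining $D_0$ to an $a$-separated subset of $\K$ lying within distance $8\kappa a$ of one of its points. For $j=\lfloor\log_4\kappa\rfloor+3$, Lemma~\ref{lem:chain} covers this subset by at most $e^{jD}$ balls of radius $8\kappa a4^{-j}<a/2$. Each ball holds at most one point, so $D_0\leq(3+\log\kappa)D$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The design will force every competitive fit with $s+m$ columns to lie near a lattice point. Its two ingredients are the unique-neighbor property of expander codes (Sipser and Spielman, 1996) and distance amplification (Alon et al., 1992). We prove the forms we need. Put $t=s-m$, $\gamma=10^{-6}$, and $C_0=16/\gamma^2$.

\begin{lemma}\label{lem:code}
For every $q\geq1$, there is a system $Bz=b$ of at most $q$ linear equations in $z\in\R^q$ such that
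\begin{enumerate}
\item[(a)] the set $\mathcal Z$ of its solutions in $\{0,1\}^q$ has at least $e^{q/4}$ elements; and
\item[(b)] every real solution with at most $\gamma q$ noninteger coordinates lies in $\mathbb Z^q$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\gamma q<1$, take the empty system. Otherwise let $r=\lceil q/100\rceil\leq q/99$. Let $B$ have four blocks of $r$ rows. In each block, each column has a single one in an independent uniform position, and zeros elsewhere.

Consider a set of $j$ columns, where $2\leq j\leq\gamma q$. If no row has exactly one nonzero entry in these columns, then their ones occupy at most $\lfloor j/2\rfloor$ rows of each block. For one block, this has probability at most
\[
\binom r{\lfloor j/2\rfloor}\left(\frac j{2r}\right)^j\leq\left(\frac{ej}{2r}\right)^{j/2}.
\]
A union bound over all such sets gives total probability at most
\[
\sum_{2\leq j\leq\gamma q}\left(\frac{eq}j\right)^j\left(\frac{ej}{2r}\right)^{2j}=\sum_{2\leq j\leq\gamma q}\left(\frac{e^3qj}{4r^2}\right)^j\leq\sum_{j\geq2}10^{-j}<1.
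\]
We may thus fix $B$ so that every nonempty set of at most $\gamma q$ columns meets some row exactly once. Then (b) holds for any integer vector $b$, since otherwise such a row would equate a noninteger with an integer.

For $z\in\{0,1\}^q$, each block of $Bz$ is a nonnegative integer vector with sum at most $q$. So $Bz$ takes at most $\binom{q+r}r^4\leq(101e)^{4q/99}\leq e^{q/4}$ values. The most frequent value $b$ has at least $2^qe^{-q/4}\geq e^{q/4}$ preimages.
\end{proof}

\begin{lemma}\label{lem:cover}
Under \eqref{eq:growth}, there are an integer $q\geq ct\log(eg/s)$ and sets $J_1,\ldots,J_s$ with union $\{1,\ldots,q\}$ such that $2^{|J_i|}\leq g/s$ for all $i$, and the union of any $t$ of the sets omits at most $\gamma q$ elements. If only $g\geq2s$, the same holds with $q\geq c\log(eg/s)$.
\end{lemma}

\begin{proof}
For the last statement, take $q=\lfloor\log_2(g/s)\rfloor$ and let every $J_i$ be the whole set. For the first, if $m\leq\gamma s$, take $s$ disjoint sets of size $\lfloor\log_2(g/s)\rfloor$.

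If $m>\gamma s$, then $\log(s/t)\geq\gamma$. Let $\ell=\lfloor\log_4(g/s)\rfloor\geq\log(g/s)/4$. By \eqref{eq:growth},
\[
\gamma\ell/2\geq(2/\gamma)\log(s/t)\geq\log(es/t).
\]
Put $q=\lfloor\gamma\ell t/2\rfloor\geq\gamma\ell t/4$, and let each $J_i$ consist of $\ell$ independent uniform draws from $\{1,\ldots,q\}$. The probability that some $t$ of the sets all miss a set of more than $\gamma q$ elements is at most $(es/t)^t2^qe^{-\gamma\ell t}<1$. Fix a good outcome. Since $q\leq s\ell$, adding at most $\ell$ elements to each set makes their union complete, and then $2^{|J_i|}\leq4^\ell\leq g/s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Sparse solutions are integral.} Take the objects from the two lemmas. Introduce a coefficient $\beta_{ia}$ for each $i\leq s$ and $a\in\{0,1\}^{J_i}$. There are at most $g$ of them. For each $j\leq q$, fix an index $i(j)$ with $j\in J_{i(j)}$, and define the linear map $z(\beta)$ by $z_j(\beta)=\sum_aa_j\beta_{i(j)a}$. Write $W\beta=w$ for the system
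\[
\sum_a\beta_{ia}=1\quad(i\leq s),\qquad\sum_aa_j\beta_{ia}=z_j(\beta)\quad(i\leq s,\ j\in J_i),\qquad Bz(\beta)=b.
\]
Every $z\in\mathcal Z$ equals $z(\beta)$ for a solution with $s$ nonzero entries: set $\beta_{ia}=1$ when $a$ is the restriction of $z$ to $J_i$, and $\beta_{ia}=0$ otherwise.

Conversely, take a solution with at most $s+m=2s-t$ nonzero entries. Every index $i$ has at least one nonzero entry, so at least $t$ indices have exactly one, which must equal one. For these $i$, we have $z_j(\beta)\in\{0,1\}$ for all $j\in J_i$. By Lemma~\ref{lem:cover}, at most $\gamma q$ coordinates of $z(\beta)$ are not integers. Lemma~\ref{lem:code} then gives $z(\beta)\in\mathbb Z^q$.

It follows that there is a finite $K$ such that, for all $\beta$ with at most $s+m$ nonzero entries,
\begin{equation}\label{eq:round}
\dist(z(\beta),\mathbb Z^q)\leq K\|W\beta-w\|.
\end{equation}
To see this, fix one of the finitely many supports. If the system has solutions on that support, the distance from $\beta$ to them is at most a constant times $\|W\beta-w\|$, and the linear map $z(\cdot)$ is integral on them. If it has none, then $\|W\beta-w\|$ is bounded away from zero, while the left side is at most $\sqrt q$.

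\emph{The design.} Let $\mu=\sigma+2A_0/\sqrt q$, and let $\omega>0$ be large. Define the design and the candidate means by
\[
X\beta=(\mu z(\beta),\ \omega W\beta),\qquad f_z=(\theta_z,\ \omega w),\qquad\theta_z=\frac\mu2\mathbf 1+\frac\sigma2(2z-\mathbf 1),\quad z\in\mathcal Z.
\]
This uses at most $s+3s\log_2(g/s)\leq n$ rows. Add zero rows and repeat columns to reach size $n\times g$; repeating columns does not change the fits available at any sparsity. The solution with $s$ nonzero entries above shows that $\dist(f_z,\K)^2\leq q(\mu-\sigma)^2/4=A_0^2$.

Given an estimator $\bar\beta$, round $z(\bar\beta)$ to a nearest integer vector and clip its entries to $\{0,1\}$. Call the result $\hat z$. Because $\theta_z\in[0,\mu]^q$, clipping does not increase the distance to $\theta_z/\mu$. By \eqref{eq:round} and the Cauchy--Schwarz inequality,
\[
A_0^2+\mu\sigma\|z-\hat z\|_1=\|\theta_z-\mu\hat z\|^2\leq\left(1+\frac{\mu^2K^2}{\omega^2}\right)\|f_z-X\bar\beta\|^2.
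\]

\emph{Testing.} Let $z$ be uniform on $\mathcal Z$. Its entropy is at least $q/4$, and its mutual information with $y$ is at most $q(\sigma/2)^2/(2\sigma^2)=q/8$. The conditional entropy of $z$ given $y$ is thus at least $q/8$. By Fano's inequality in each coordinate and concavity, it is at most $q$ times the binary entropy of $\E\|z-\hat z\|_1/q$. The binary entropy of $1/40$ is below $1/8$, so $\E\|z-\hat z\|_1\geq q/40$. Consequently,
\[
\E\|f_z-X\bar\beta\|^2\geq\frac{A_0^2+\sigma A_0\sqrt q/20+\sigma^2q/40}{1+\mu^2K^2/\omega^2}.
\]
For $\omega$ large enough, independently of the estimator, the right side is at least $A_0^2+\sigma A_0\sqrt q/20$. The bounds on $q$ in Lemma~\ref{lem:cover} give both statements of the theorem.
\end{proof}

\end{document}
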